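\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Exact approximation thresholds for parallel batch machines\\ with interval compatibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the makespan on $m$ identical batch machines when the compatibility graph is an interval graph. A batch holds at most $b$ compatible jobs and lasts as long as its longest job, and a setup time $s$ separates successive batches. With $m$ and $b$ in the input and all jobs available at time zero, we give a deterministic polynomial algorithm with makespan at most $\min\{\frac32C^*+\frac s2,\,2C^*\}$, where $C^*$ is the optimum. We prove matching lower bounds that use only two processing times. Thus, unless $\mathrm P=\mathrm{NP}$, the best approximation ratio is exactly $3/2$ without setups and exactly $2$ with setups. For each fixed $m$ we give a polynomial-time approximation scheme, which also allows release dates. The main tool is a dynamic program that batches one class of jobs exactly and any fixed number of other classes almost exactly.
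\end{abstract}

\noindent\textbf{Keywords:} batch scheduling, makespan, interval graph, approximation threshold, dynamic programming

\section{Introduction}

An oven or a furnace can treat several jobs in one run, provided that their requirements agree. Often each job tolerates a range of values of one parameter, such as the temperature, and a run must use a value that suits all its jobs. The compatibility graph is then an interval graph. A plant with several ovens must decide both how to form the runs and how to share them among the ovens. This paper determines how well these two decisions can be made together in polynomial time.

We use the max-batch model of Bouakaz and Boudhar \cite{BB}. There are $m$ identical machines and $n\ge2$ jobs. Job $j$ has an integer processing time $p_j\ge1$ and a closed interval $I_j$. A \emph{batch} is a set of at most $b$ jobs whose intervals pairwise intersect. These intervals then all contain their largest left endpoint. A \emph{batching} is a partition of the jobs into batches. A batch runs without interruption for the largest processing time of its jobs, and an integer setup time $s\ge0$ separates successive batches on a machine. We may assume $m,b\le n$. The optimal makespan is denoted by $C^*$.

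The problem is written $B,max|INT,b,s|C_{max}$. We write $Bm$ when $m$ is fixed, and we add $r_j$ when a batch must wait for the integer release dates of its jobs. The capacity $b$ is always part of the input.

It is convenient to give job $j$ the \emph{weight} $w_j=p_j+s$. The \emph{length} $w(B)$ of a batch $B$ is its largest weight, and $W(\B)$ is the total length of a batching $\B$. The \emph{load} of a machine is the total length of its batches. Without release dates, the makespan is the largest load minus $s$.

Our results are the following.
\begin{itemize}
\item The problem $B,max|INT,b,s|C_{max}$ has a polynomial algorithm with makespan at most $\min\{\frac32C^*+\frac s2,2C^*\}$ (Theorem~\ref{th:main}). This is the main result.
\item For every fixed $s$, it is NP-hard to guarantee a makespan strictly below $\frac32C^*+\frac s2$, and W[1]-hard with parameter $m$. Unless $\mathrm P=\mathrm{NP}$, the optimal ratio is $3/2$ for $s=0$ and $2$ for arbitrary $s$ (Theorem~\ref{th:hard}).
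\item For every fixed $m$, the problem $Bm,max|INT,b,r_j,s|C_{max}$ has a polynomial-time approximation scheme, or PTAS (Theorem~\ref{th:fixed}).
\end{itemize}

A batching of nearly minimum total length is not enough for the main result. If every machine is almost filled by one long batch, a single surplus long batch nearly doubles the largest load. So the number of long batches has to be controlled exactly, while their free places are still used for shorter jobs. Theorem~\ref{th:profile} does both.

Section 2 reviews earlier work and Section 3 proves the lower bounds. Section 4 develops the dynamic program, from which Section 5 derives the approximation algorithms. Section 6 concludes.

\section{Literature review}

Batch machines without compatibility constraints are treated in \cite{Br,LUM} and surveyed in \cite{FM}. On identical machines, the makespan then admits a PTAS even with release dates \cite{LLZ}.

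For a single machine, compatibility graphs were studied by Boudhar and Finke \cite{BF}, who solved capacity two by weighted matching. On interval graphs the problem is polynomial if the processing times are equal \cite{BJ,FJQS} or the capacity is unbounded \cite{FJQS,GJQ}. Correa and Megow \cite{CM} gave constant-factor approximations for arbitrary capacity and a wider class of batch costs. The closest earlier work is that of Nonner \cite{No}. He proved NP-hardness for constant capacity, and gave a PTAS for that case by dynamic programming.

For several machines, Bouakaz and Boudhar \cite{BB} considered arbitrary graphs and capacity two. They presented matching algorithms for equal processing times and for two processing times on two machines, and heuristics for general processing times. Lackner et al.\ \cite{La} developed exact methods and lower bounds for an industrial oven problem with interval compatibilities. List scheduling turns a ratio $\alpha$ for the total length into a ratio $\alpha+1$ for the largest load. This argument cannot go below $2$, and we know of no published guarantee below $2$ for the problem studied here.

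Several ideas in our proofs come from elsewhere. The recursion of Lemma~\ref{lem:exact} adapts the decompositions of Baptiste \cite{Ba} and Even et al.\ \cite{Ev}. Lemma~\ref{lem:auto} stores older data with less precision, as exponential histograms do \cite{DGIM}. We also use shifting \cite{HM}, dual approximation \cite{HS}, and Marx's Grid Tiling problem \cite{Cy}.

\section{Complexity results}

An instance of \textsc{Grid Tiling} consists of integers $k\ge1$ and $\nu\ge2$ and a set $S_{ij}\subseteq\{1,\dots,\nu\}^2$ for each cell of a $k\times k$ array. One must choose a pair from each set so that vertical neighbours agree in the first coordinate and horizontal neighbours agree in the second. A polynomial reduction from \textsc{Clique} shows that this problem is NP-hard, and W[1]-hard with parameter $k$ \cite[Theorem 14.28 and its proof]{Cy}.

Let $\Gamma=(V,E)$ be the plane grid graph whose bounded faces are the cells. It has $K=2k(k+1)$ edges.

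\subsection{Case of a single machine}

\begin{lemma}\label{lem:circ}
For any orientation of $\Gamma$, one can compute in polynomial time sets $F_e\subseteq\{-\nu^8,\dots,\nu^8\}$ such that the \textsc{Grid Tiling} instance is solvable if and only if $\Gamma$ has a circulation whose value on each edge $e$ belongs to $F_e$.
\end{lemma}

\begin{proof}
Number the pairs from $1$ to $\nu^2$. In cell $(i,j)$, give pair number $\kappa$ the potential $\kappa\nu^{2\chi}$, where $\chi=(i\bmod2)+2(j\bmod2)$. The outer face has potential $0$. For an edge $e$, consider all choices of pairs for the one or two cells bordering $e$ that belong to their sets and agree as required. Let $F_e$ consist of the resulting values of the left potential minus the right potential. Differences of face potentials form a circulation, so a tiling gives a circulation.

Conversely, take a circulation, and for each edge fix a choice that produces its value. A cell incident with a vertex $v$ receives pairs $\kappa,\kappa'$ from its two sides at $v$. It contributes $\pm(\kappa-\kappa')\nu^{2\chi}$ to the net outflow at $v$. The cells at $v$ have distinct values of $\chi$, and $|\kappa-\kappa'|<\nu^2$. As the contributions sum to zero, each is zero. Every cell therefore receives the same pair from its four sides, and these pairs form a tiling.
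\end{proof}

Each edge has two \emph{halves}, one at each end. Fix a rooted spanning tree of $\Gamma$, and let $H(v)$ be the set of halves at $v$ or at a descendant of $v$.

\begin{lemma}\label{lem:order}
The halves can be ordered so that each set $H(v)$ is consecutive and the halves of two distinct edges never alternate.
\end{lemma}

\begin{proof}
Take the usual tour around the tree in the plane, starting at the root. Record a half of a non-tree edge when the tour crosses it. Record both halves of a tree edge, the parent's first, when the tour descends along it. Then each $H(v)$ is consecutive, and so are the two halves of a tree edge. The non-tree edges are disjoint curves outside a thin disc around the tree, so their ends do not alternate on its boundary.
\end{proof}

\begin{theorem}\label{th:red}
From a \textsc{Grid Tiling} instance one can construct in polynomial time a capacity $b$ and jobs with intervals and weights in $\{1,2\}$ such that:
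\begin{enumerate}
\item[(a)] if the instance is solvable, some batching consists of $2K$ batches of length $1$ and $2K$ batches of length $2$;
\item[(b)] otherwise, every batching has total length greater than $6K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Orient each edge from its earlier half, the \emph{tail}, to its later half, the \emph{head}, and apply Lemma~\ref{lem:circ}. If some $F_e$ is empty, output $6K+1$ pairwise incompatible jobs. Otherwise write $F_e=\{f_e(1)<\dots<f_e(n_e)\}$. Let $\pi_v$ be the number of ancestors of $v$, including $v$, and put
\[
Q=10K|V|^2+1,\qquad U=Q\nu^8,\qquad M=8UK+1.
\]
For a half $h$ of $e$ at $v$ and for $1\le t\le n_e$, define
\[
g_h(t)=U+\lfloor\pm Qf_e(t)/\pi_v\rfloor,
\]
with the sign $+$ for a tail and $-$ for a head. Then $0\le g_h\le2U$. The function $g_h$ is nondecreasing for a tail and nonincreasing for a head.

\smallskip\noindent\textbf{Construction.}
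Each half of $e$ gets two \emph{sites} on the line. Its \emph{selector} is an interval spanning $n_e$ consecutive integers, called positions $1,\dots,n_e$. Its \emph{port} is the integer just before the selector for a tail, and just after it for a head. These pairs of sites are placed disjointly, in the order of Lemma~\ref{lem:order}. The \emph{room} of a port is $2U$, and the room of a selector of $e$ is $M(n_e-1)+2U$. Let $b$ be the largest room plus one. There are four kinds of jobs.
\begin{itemize}
\item A site of room $c$ has $b-c$ \emph{anchors}, whose interval is the site. Their weight is $1$ for a selector and $2$ for a port.
\item A half $h$ has $2U$ \emph{signals} of weight $1$. For $1\le i\le2U$, the interval of signal $i$ spans the port and the positions $t$ with $g_h(t)<i$. By monotonicity, exactly $g_h(t)$ of these signals miss position $t$.
\item An edge $e$ has $2M(n_e-1)$ \emph{wires} of weight $1$. For each $t=2,\dots,n_e$, there are $M$ wires of index $t$, running from position $t$ of the tail to position $t-1$ of the head. The other $M(n_e-1)$ wires run from the first position of the tail to the last position of the head.
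\item A vertex $v$ has $U\deg(v)$ \emph{vertex jobs} of weight $2$. Their interval is the smallest one containing the ports of $H(v)$. It contains no other port.
\end{itemize}
The number of jobs is polynomial in $k$ and $\nu$.

\smallskip\noindent\textbf{Proof of (a).}
Take a circulation with values $f_e(t_e)$. Open a batch at each port and at position $t_e$ of both selectors of each edge $e$, and put the anchors in them. Send the wires of index at most $t_e$ to the tail selector and those of larger index to the head selector. Share the other wires so that each selector receives $M(n_e-1)$ wires in all.

Put a signal in its selector if it contains position $t_e$, and in its port otherwise. By flow conservation, the ports of the halves at $v$ receive at most $U\deg(v)$ signals in all. They therefore have room for the vertex jobs of $v$.

\smallskip\noindent\textbf{Proof of (b).}
Suppose that a batching has total length at most $6K$. Anchors of different sites are incompatible, and one anchor per site already accounts for length $6K$. So there is exactly one batch per site and no other batch. Moreover, the selector batches contain no job of weight $2$. For each half $h$, let $t_h$ be a position common to all jobs of its selector batch.

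Let $e$ have tail $h$ and head $h'$. We claim that $t_h\ge t_{h'}$. Otherwise the $M$ wires of index $t_h+1$ miss both positions, and must use sites strictly between the two selectors. By Lemma~\ref{lem:order}, these are exactly the sites of some set $E'$ of edges. Their total room is $\sum_{e'\in E'}(2M(n_{e'}-1)+8U)$, and they hold all wires of $E'$. This leaves at most $8UK<M$ places, which proves the claim.

Let $\Delta_v$ be the sum of $\pm f_e(t_h)$ over the halves $h$ at $v$, with the same signs as before. By the claim, each edge makes a nonnegative contribution to $\sum_v\Delta_v$. Let $\sigma_v$ be the sum of $\Delta_u/\pi_u$ over all $u$ in the subtree rooted at $v$. Then
\[
\sum_v\sigma_v=\sum_u\Delta_u\ge0.
\]
The ports of $H(v)$ have room $2U|H(v)|$. They hold the $U|H(v)|$ vertex jobs of this subtree and at least $\sum_{h\in H(v)}g_h(t_h)$ signals. Hence $\sum_{h\in H(v)}(g_h(t_h)-U)\le0$. Each floor loses less than one, so $Q\sigma_v\le|H(v)|\le2K$.

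Together with $\sum_v\sigma_v\ge0$, this gives $|\sigma_v|\le2K|V|/Q$ for all $v$. Now $\Delta_v/\pi_v$ equals $\sigma_v$ minus the values $\sigma_u$ of at most four children $u$. Thus $|\Delta_v|\le10K|V|^2/Q<1$, and the integer $\Delta_v$ is zero.

It follows that every edge contributes zero to $\sum_v\Delta_v$, so its two halves select the same element of $F_e$. These elements form a circulation, and the instance is solvable by Lemma~\ref{lem:circ}.
\end{proof}

\subsection{Case of several machines}

\begin{theorem}\label{th:hard}
Fix an integer $s\ge0$ and consider $B,max|INT,b,s|C_{max}$ with $p_j\in\{1,s+2\}$. Distinguishing $C^*\le s+2$ from $C^*\ge2s+3$ is NP-hard, and W[1]-hard with parameter $m$.
\end{theorem}

\begin{proof}
The weights are $s+1$ and $2(s+1)$. Use Theorem~\ref{th:red} with its weights multiplied by $s+1$, and take $m=3K$. In case (a), each machine can take one long batch or two short ones, so $C^*\le2(s+1)-s$. In case (b), some load exceeds $2(s+1)$. All loads are multiples of $s+1$, so $C^*\ge3(s+1)-s$. Finally, $m$ depends only on $k$.
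\end{proof}

Since $2s+3=\frac32(s+2)+\frac s2$, it is NP-hard to guarantee a makespan strictly below $\frac32C^*+\frac s2$. The gap $(2s+3)/(s+2)$ equals $3/2$ at $s=0$ and tends to $2$ as $s$ grows.

\section{Dynamic programming model}

In this section the jobs are divided into classes $1,\dots,d$, and the classes carry a partial order $\preceq$. A batch with \emph{label} $\ell$ may contain only jobs of classes $c\preceq\ell$, and it may be empty. A family of labelled batches has \emph{profile} $(N_1,\dots,N_d)$ if $N_\ell$ of them have label $\ell$.

By Theorem~\ref{th:red}, deciding whether the jobs fit a given profile is NP-hard for two classes. Nevertheless, one class can be treated exactly if the others are allowed a small error.

\begin{theorem}\label{th:profile}
Fix $d\ge1$ and $\eta>0$. There is a polynomial algorithm which, given a profile with $N=\sum_\ell N_\ell\le n$, either fails or returns a batching consisting of
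\begin{itemize}
\item labelled batches with exactly this profile, and
\item at most $\eta N$ extra batches, none of which contains a job of class $d$.
\end{itemize}
It does not fail if the jobs can be partitioned into labelled batches with this profile.
\end{theorem}

The proof uses two lemmas. The first tests a class approximately with a finite automaton. The second tests a class exactly over all the paths of an acyclic graph.

\subsection{Approximate test for one class}

Let $X$ be the set of left endpoints of all jobs. A \emph{plan} is a word $(x_1,q_1)\cdots(x_N,q_N)$ with $x_1\le\dots\le x_N$ in $X$ and $q_i\in\{0,\dots,b\}$. An \emph{assignment} sends some jobs to indices, so that a job $j$ sent to $i$ satisfies $x_i\in I_j$ and index $i$ receives at most $q_i$ jobs. The plan \emph{serves} a set $Y$ of jobs if $\sum_iq_i=|Y|$ and all of $Y$ can be assigned.

\begin{lemma}\label{lem:auto}
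Given a set $Y$ of jobs and an integer $L\ge1$, one can build in time $n^{O(L)}$ a deterministic automaton with the following properties.
\begin{enumerate}
\item[(a)] It accepts every plan that serves $Y$.
\item[(b)] For an accepted plan of length $N$, one can find in polynomial time an assignment of jobs of $Y$, together with a partition of the unassigned jobs of $Y$ into at most $4N/L$ batches.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Hall's condition.}
Number the jobs of $Y$ from $1$ to $|Y|$ by nondecreasing left endpoint. Let $h(a,x)$ count those with number greater than $a$ and right endpoint less than $x$. Put $x_0=-\infty$ and $x_{N+1}=+\infty$. Let $A_i$ count the jobs of $Y$ with left endpoint at most $x_i$, and let $Q_i=q_1+\dots+q_i$. For $0\le i\le t\le N$, define
\[
\Delta(i,t)=h(A_i,x_{t+1})-(Q_t-Q_i).
\]
The first term counts the jobs lying strictly between $x_i$ and $x_{t+1}$, and these can use only the indices $i+1,\dots,t$. So a plan that serves $Y$ has $\Delta(i,t)\le0$ for all $i\le t$.

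Let $Y'\subseteq Y$, and let $S$ be the set of indices $i$ such that $x_i$ lies in an interval of $Y'$. List the elements of $\{0,\dots,N+1\}\setminus S$ as $0=i_0<\dots<i_r=N+1$. Each job of $Y'$ lies strictly between $x_{i_g}$ and $x_{i_{g+1}}$ for some $g$. Therefore
\begin{equation}\label{eq:hall}
|Y'|-\sum_{i\in S}q_i\ \le\ \sum_{g=0}^{r-1}\Delta(i_g,i_{g+1}-1).
\end{equation}
By the deficiency form of Hall's theorem, the least possible number of unassigned jobs is the maximum of the left side over $Y'$.

\smallskip\noindent\textbf{Rounding.}
For an integer $A\ge0$, let $Z(A)$ consist of the integers $z\in[0,A]$ such that, for some integer $e\ge0$,
\[
2^e\mid z\qquad\text{and}\qquad A-z\le(2L+1)2^e.
\]
This set contains $0$ and $A$, and it has $O(L\log n)$ elements when $A\le n$. For an integer $a\in[0,A]$, let $\rho_A(a)$ be the largest element of $Z(A)$ not exceeding $a$. For $a\le A\le A'$ we have
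\begin{equation}\label{eq:round}
0\le a-\rho_A(a)\le\frac{A-a}{L},\qquad \rho_{A'}(\rho_A(a))=\rho_{A'}(a).
\end{equation}
For the inequality, take the least $e\ge0$ with $A-a\le2L2^e$. Then $z=2^e\lfloor a/2^e\rfloor$ belongs to $Z(A)$. If $e=0$, then $z=a$, and otherwise $a-z<2^e<(A-a)/L$. The identity follows from $Z(A')\cap[0,A]\subseteq Z(A)$.

\smallskip\noindent\textbf{The automaton.}
After $t$ letters, the state holds the pairs $(A_i,Q_i)$ with $\max\{0,t-L+1\}\le i\le t$, and the set
\[
\Sigma_t=\{(\rho_{A_t}(A_i),\rho_{Q_t}(Q_i)):0\le i\le t\}.
\]
By \eqref{eq:round}, $\Sigma_{t+1}$ is obtained by rounding the elements of $\Sigma_t$ again and adding $(A_{t+1},Q_{t+1})$. So the state and the next letter determine the next state.

The automaton rejects if $Q_t$ ever exceeds $|Y|$, or if $Q_N\ne|Y|$. On seeing $x_{t+1}$, and also at the end with $x_{N+1}=+\infty$, it rejects unless
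\begin{align}
\Delta(i,t)&\le0&&\text{whenever }t-i<L,\label{eq:near}\\
h(a,x_{t+1})&\le Q_t-z+(A_t-a)/L&&\text{for all }(a,z)\in\Sigma_t.\label{eq:far}
\end{align}

The set $\Sigma_t$ is a chain in the product order on $Z(A_t)\times Z(Q_t)$. In a $g\times g$ grid, every chain is a subset of one of at most $4^g$ monotone paths, each having at most $2g$ points. Hence there are at most $16^g$ chains. Here $g=O(L\log n)$, so there are $n^{O(L)}$ states.

\smallskip\noindent\textbf{Proof of (a).}
Only \eqref{eq:far} remains to be checked. Let $(a,z)$ be the rounding of $(A_i,Q_i)$. By \eqref{eq:round},
\[
h(a,x_{t+1})\le h(A_i,x_{t+1})+A_i-a\le Q_t-Q_i+\frac{A_t-A_i}{L}\le Q_t-z+\frac{A_t-a}{L}.
\]

\noindent\textbf{Proof of (b).}
With the same notation, \eqref{eq:far} and \eqref{eq:round} give
\[
h(A_i,x_{t+1})\le h(a,x_{t+1})\le\Bigl(1+\frac1L\Bigr)\Bigl(Q_t-Q_i+\frac{A_t-A_i}{L}\Bigr).
\]
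Thus $\Delta(i,t)\le\bigl(Q_t-Q_i+2(A_t-A_i)\bigr)/L$. The index ranges in \eqref{eq:hall} are disjoint. So a maximum assignment omits at most $3|Y|/L$ jobs, and $|Y|=Q_N\le bN$.

Let $Y_0$ be the set of jobs of $Y$ containing none of the points $x_L,x_{2L},\dots,x_{L\lfloor N/L\rfloor}$. For $Y'\subseteq Y_0$, successive indices in \eqref{eq:hall} differ by at most $L$, so the right side is nonpositive by \eqref{eq:near}. Hence all of $Y_0$ can be assigned. Extend this to a maximum assignment by augmenting paths, which keep assigned jobs assigned.

Each omitted job now contains one of these $\lfloor N/L\rfloor$ points. Group the omitted jobs by such a point, and cut each group into full batches and at most one partial batch. This uses at most $3N/L+N/L$ batches.
\end{proof}

\subsection{Exact test for one class}

Consider an acyclic digraph in which some arcs, called \emph{slots}, carry a point of $X$. Assume that these points are nondecreasing along every path. A path \emph{serves} $Y$ if there is a bijection from $Y$ to its slots such that each job contains the point of its slot.

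\begin{lemma}\label{lem:exact}
Given such a digraph, two nodes and a set $Y$ of jobs, one can find in polynomial time a path between these nodes that serves $Y$, or decide that none exists.
\end{lemma}

\begin{proof}
Number the jobs by nondecreasing left endpoint. Also list them as $j_1,j_2,\dots$ by nondecreasing right endpoint. For $a\le a'$, let $Y(k,a,a')$ consist of the jobs among $j_1,\dots,j_k$ whose number lies in $(a,a']$. Let $P(k,a,a',u,v)$ state that some path from $u$ to $v$ serves this set.

For $k=0$, this asks for a path, possibly of length zero, without slots. If $k\ge1$ and $j_k\notin Y(k,a,a')$, the value is the same as for $k-1$. Otherwise we claim that $P(k,a,a',u,v)$ holds if and only if
\[
P(k-1,a,a'',u,u')\quad\text{and}\quad P(k-1,a'',a',v',v)
\]
hold for some integer $a''\in[a,a']$ and some slot $(u',v')$ whose point lies in $I_{j_k}$.

Sufficiency follows by concatenating the paths. For necessity, fix a serving path and choose its bijection so that the slot of $j_k$ is as late as possible. Let $x$ be the point of this slot. Jobs in earlier slots have left endpoint at most $x$.

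Suppose that a job $j$ in a later slot, with point $x'\ge x$, also has left endpoint at most $x$. Then $x\in I_j$. Also $x'\in I_{j_k}$, because $I_{j_k}$ ends no earlier than $I_j$. Exchanging the two jobs contradicts the choice of the bijection. So all jobs in later slots have left endpoint greater than $x$, and some $a''$ separates the numbers of the earlier jobs from those of the later jobs. This proves the claim.

The table has polynomial size, and backtracking gives the path and the bijection.
\end{proof}

\subsection{Combination of the two tests}

\begin{proof}[Proof of Theorem~\ref{th:profile}]
Take $L=\lceil4d/\eta\rceil$ and build the automaton of Lemma~\ref{lem:auto} for each class $c<d$. Describe a batch by a tuple $(x,\ell,q^1,\dots,q^d)$. Here $x\in X$, $\ell$ is a label, and the $q^c$ are nonnegative integers with $\sum_cq^c\le b$ and $q^c=0$ unless $c\preceq\ell$.

Form a digraph whose nodes record the last point used, the number of uses of each label, and the states of the $d-1$ automata. A tuple gives an arc out of a node if three conditions hold: $x$ is at least the last point, $\ell$ has been used fewer than $N_\ell$ times, and no automaton $c$ rejects on reading $(x,q^c)$. A node is final if its counts equal the profile and all automata accept.

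This digraph is acyclic and has size $n^{O(dL)}$. Replace each arc with $q^d>0$ by a path of $q^d$ slots carrying $x$. Use Lemma~\ref{lem:exact} to find a path from the initial node to a final node that serves class $d$, and fail if there is none.

Suppose that the jobs fit the profile. Choose for each batch a point of $X$ common to its jobs, sort the batches by these points, and let $q^c$ count the jobs of class $c$ in the batch. By Lemma~\ref{lem:auto}(a), this gives a path of the required kind.

Conversely, given such a path, open one labelled batch for each tuple. Place class $d$ by its bijection and the other classes by Lemma~\ref{lem:auto}(b). The conditions on the tuples ensure that capacities and labels are respected. The remaining jobs have classes other than $d$ and form at most $4(d-1)N/L\le\eta N$ batches.
\end{proof}

\section{Approximation algorithms}

\subsection{Case of a single machine}

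We first approximate the total length. To prepare for release dates, let each job have a \emph{level} in $\{1,\dots,D\}$. In a \emph{levelled batching}, each batch is given a level at least as high as those of its jobs. We write $W_\gamma$ for the total length of the batches of level $\gamma$.

\begin{lemma}\label{lem:total}
Fix $D$ and $\eps>0$. One can compute in polynomial time a list of levelled batchings such that, for every levelled batching $\B$, some listed $\B'$ satisfies $W_\gamma(\B')\le W_\gamma(\B)+\eps W(\B)$ for all $\gamma$.
\end{lemma}

\begin{proof}
Take an integer $R\ge\max\{2,7/\eps\}$, and put $\delta=1/R$ and $W=W(\B)$. For a residue $a$ modulo $R$, cut the weights into \emph{bands} $(\tau,2^R\tau]$, where $\tau=2^i$ and $i\equiv a\pmod R$. Split each batch $B$ of $\B$ by bands, giving the parts the level of $B$.

One part has length $w(B)$. Each other part is bounded by the upper end of its band, which is a power of two less than $w(B)$. Over all residues, these powers sum to less than $2w(B)$. So for some residue the splitting adds at most $2\delta W$, and the total length stays at most $2W$. We try all residues.

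In a band $(\tau,2^R\tau]$, round the weights up to multiples of $\delta\tau$. The classes are the pairs (rounded weight, level), ordered componentwise. Their number is constant. Apply Theorem~\ref{th:profile} with $\eta=\delta2^{-R}$ to every profile. Labelled batches take the level of their label, and extra batches take level $D$.

Consider the profile of the $N$ parts lying in this band. Its extra batches have total length at most $\delta N\tau$, and rounding also adds at most $\delta N\tau$. The parts themselves have total length at least $N\tau$. Hence one output can be chosen in each band so that their union has $W_\gamma\le W_\gamma(\B)+6\delta W$ for all $\gamma$.

There are at most $n$ nonempty bands. Round each coordinate $W_\gamma$ of each output up to a multiple of $\delta w_{\max}/n$, where $w_{\max}=\max_jw_j$. Sums of these vectors, one per band, take polynomially many values. Process the bands in turn, keeping one union for each attainable sum. This adds an error of at most $\delta w_{\max}\le\delta W$ in each coordinate.
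\end{proof}

With $D=1$, the best listed batching has total length within a factor $1+\eps$ of the minimum.

On several machines we apply this lemma only to very small jobs. Let $N(\tau)$ be the number of batches of $\B$ longer than $\tau$. Among any $R$ numbers of the form $\tau_0,\tau_0/2,\dots,\tau_0/2^{R-1}$, some $\tau$ satisfies
\begin{equation}\label{eq:cut}
\tau N(\tau)\le2W(\B)/R.
\end{equation}
Indeed, a batch $B$ contributes less than $2w(B)$ to the sum of the $R$ left sides. Given $\tau$, we call a job or a batch \emph{tiny} if its weight or length is at most $\tau$.

\subsection{Case of an arbitrary number of machines}

In this subsection $\eps=2^{-10}$. A batch may be \emph{padded}, that is, scheduled as if its length were some larger value.

\begin{lemma}\label{lem:list}
Suppose that all weights are at most $1$. One can compute in polynomial time a list of padded batchings with the following property. For every batching $\B$ with $W(\B)\le2m$, there are a power of two $\tau\le\eps$ and a listed batching consisting of:
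\begin{enumerate}
\item[(a)] for each non-tiny $B\in\B$, one batch, called its \emph{substitute}, padded to length $\tau\lceil w(B)/\tau\rceil$; these roundings add at most $\eps m$ in total;
\item[(b)] at most $\eps m$ extra batches, which contain no job of weight $1$;
\item[(c)] tiny batches, whose total length exceeds that of the tiny batches of $\B$ by at most $3\eps m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:cut} with $\tau_0=\eps$ and $R=4/\eps$. We try all $R$ values of $\tau$, and one of them has $\tau N(\tau)\le\eps m$.

Give a non-tiny job $j$ the class $\lceil w_j/\tau\rceil$, with the usual order and $d=1/\tau$. Apply Theorem~\ref{th:profile} to these jobs with $\eta=\tau$, for every profile, and pad the batches of label $\ell$ to length $\ell\tau$. The profile obtained by deleting the tiny jobs from $\B$ gives (a). It also gives (b), because jobs of weight $1$ have class $d$.

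Deleting the non-tiny jobs from $\B$ leaves a batching of the tiny jobs. Its total length is at most $2m$, and it exceeds that of the tiny batches of $\B$ by at most $\tau N(\tau)\le\eps m$. Lemma~\ref{lem:total} with $D=1$ loses at most a further $2\eps m$. This gives (c).
\end{proof}

\begin{theorem}\label{th:main}
There is a deterministic polynomial algorithm for $B,max|INT,b,s|C_{max}$ whose makespan is at most $\min\{\frac32C^*+\frac s2,\,2C^*\}$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:profile} with $d=1$ decides whether the jobs fit in $m$ batches. If they do, one batch per machine gives makespan $\max_jp_j$, which is optimal. Otherwise every schedule contains a setup, so $s\le C^*$. It then suffices to obtain loads at most $\frac32(C^*+s)$.

For an integer $T\ge\max_jw_j$, we describe a test that either fails or finds loads at most $\frac32T$, and that succeeds whenever $T\ge C^*+s$. Binary search up to $\sum_jw_j$ then finds a successful $T\le C^*+s$.

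Scale the weights so that $T=1$, and suppose that some schedule has loads at most $1$. Let $\B$ be its batching, and let $k$ be the number of its machines with no batch longer than $3/4$. The test runs the procedures of both cases below on all listed batchings, so it does not need to know $k$. Note that $1/4$, $3/8$, $1/2$ and $3/4$ are multiples of $\tau$. A substitute therefore exceeds one of these values exactly when its original does.

\smallskip\noindent\textbf{Case 1: $k\ge m/48$.}
Take the batching given by Lemma~\ref{lem:list} for $\B$. Its total length is at most $(1+5\eps)m\le9m/8$. Round the lengths greater than $3/8$ up to the next value in $\{1/2,3/4,1\}$. We show that these rounded batches fit on $m$ machines with loads at most $3/2$.

In the given schedule, $m-k$ machines have a batch longer than $3/4$ and no other batch longer than $3/8$. Each of the other $k$ machines has at most two batches longer than $3/8$. They have length at most $3/4$, and if there are two, one has length at most $1/2$.

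Let $e$ be the number of extra batches. If $e=0$, place each substitute on the machine of its original. If $e\ge1$, then $k\ge m/48\ge e/(48\eps)>21e$. Give a separate machine to each extra batch and to each substitute longer than $3/4$. The remaining rounded batches can be divided into at most $k$ of length at most $3/4$ and at most $k$ of length $1/2$. Put the former two to a machine and the latter three to a machine. The number of machines used is at most
\[
m-k+e+\Bigl\lceil\frac k2\Bigr\rceil+\Bigl\lceil\frac k3\Bigr\rceil\le m-\frac k6+e+\frac76\le m.
\]

There are only three rounded lengths, so such a packing is found by dynamic programming on their multiplicities. Undo this rounding and add the other batches one by one to a least loaded machine. That machine has load at most $9/8$ and the new batch has length at most $3/8$. Hence no load exceeds $3/2$.

\smallskip\noindent\textbf{Case 2: $k<m/48$.}
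Raise every weight greater than $1/2$ to $1$. Each machine had at most one batch longer than $1/2$. So $\B$ now has at most $m$ batches of length $1$, and total length at most $3m/2$. Apply Lemma~\ref{lem:list} with the new weights.

Put the substitutes of length $1$ on distinct machines. Every machine still has a free \emph{space} of length $1/2$. By part (b) of the lemma, every remaining batch has length at most $1/2$. This is where the exact treatment of class $d$ is needed.

Batches of $\B$ with length in $(1/4,1/2]$ occur only on the $k$ exceptional machines, at most three on each. Thus at most $3k+\eps m$ remaining batches are longer than $1/4$. Give each of them its own space.

The batches of $\B$ of length at most $1/4$ have total length at most $m/4+k$. So the batches still to be placed have total length
\[
\Lambda\le m/4+k+5\eps m.
\]
Take them by nonincreasing length, and close the current space whenever the next batch does not fit. If that batch has length $z$, the closed space holds more than $1/2-z$. It also holds at least two batches, hence at least $2z$. It therefore holds more than $1/3$, and fewer than $3\Lambda+1$ spaces are used in this step.

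The total number of spaces used is less than
\[
3k+\eps m+3\Lambda+1\le\frac{3m}4+6k+16\eps m+1<m+1.
\]
So $m$ spaces suffice, and all loads are at most $3/2$.
\end{proof}

The steps are collected below.

\begin{algo}\label{alg:main}
\emph{Input:} the jobs, $m$, $b$ and $s$. \emph{Result:} a schedule.
\begin{enumerate}
\item If the jobs fit in $m$ batches, put one on each machine and stop.
\item Search for $T$ by bisection, using the following test with the weights divided by $T$.
\begin{enumerate}
\item Compute the list of Lemma~\ref{lem:list}, and try to pack each member as in Case 1.
\item Raise the weights above $1/2$ to $1$, compute the list again, and try to pack each member as in Case 2.
\item Succeed if some attempt gives loads at most $3/2$ on $m$ machines.
\end{enumerate}
\item Return the schedule found for the smallest successful $T$.
\end{enumerate}
\end{algo}

Since $\eps$ is an absolute constant, Algorithm~\ref{alg:main} runs in polynomial time, with an exponent independent of $m$ and $b$.

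\subsection{Case of a fixed number of machines}

We use the result of Hall and Shmoys \cite{HaS} that $P|r_j|C_{max}$, the makespan problem for ordinary jobs with release dates on identical machines, has a PTAS.

\begin{theorem}\label{th:fixed}
For every fixed $m$, the problem $Bm,max|INT,b,r_j,s|C_{max}$ has a PTAS.
\end{theorem}

\begin{proof}
Let $0<\eps<1$, and take $\delta=1/D\le\eps/18$ with $D$ an integer. By binary search, it suffices to find makespan at most $(1+\eps)C$ when given an integer $C\ge C^*$. We may replace $s$ by $\min\{s,2C\}$. Indeed, if this changes $s$, then a schedule of makespan less than $2C$ contains no setup and remains feasible.

Let each batch occupy its machine for its length, which includes the setup that follows it. Scale time so that $T=C+s\le3C$ becomes $1$. Give job $j$ the level $\lfloor r_j/\delta\rfloor+1\le D$. Take a schedule that ends by time $1$, let $\B$ be its batching, and give each batch the highest level of its jobs. A batch of level $\gamma$ starts no earlier than $(\gamma-1)\delta$. So, for every machine and every $\gamma\le D$,
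\begin{equation}\label{eq:levels}
\gamma\delta+(\text{total length of its batches of level at least }\gamma)\le1+\delta.
\end{equation}

Apply \eqref{eq:cut} with $\tau_0=\delta^2/m$ and $R=2m/\delta^2$ to obtain $\tau N(\tau)\le\delta^2$. For the non-tiny jobs, use the classes $(\lceil w_j/\tau\rceil,\text{level})$, ordered componentwise. Apply Theorem~\ref{th:profile} with $\eta=\tau$ to the profile of the non-tiny batches of $\B$. There is no extra batch, because $\eta N(\tau)<1$. Each non-tiny batch of $\B$ thus has a substitute of the same level, and the lengths grow by at most $\delta^2$ in total. Put each substitute on the machine of its original.

Now restrict $\B$ to the tiny jobs, and apply Lemma~\ref{lem:total} with accuracy $\delta^2/m$. At each level, the new tiny batches have total length at most $2\delta^2$ more than the tiny batches of $\B$. Give them to machines $1,\dots,m-1$ in turn, moving on when a machine reaches its former tiny load at that level. Give the rest to machine $m$. Since $\tau\le\delta^2$, each machine gains at most $2\delta^2$ per level.

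The left side of \eqref{eq:levels} has grown by at most $\delta^2+2D\delta^2\le3\delta$. A batch of level $\gamma$ is released by time $\gamma\delta$. So each machine finishes by time $1+4\delta$ if it takes its batches in order of level.

The algorithm tries all values of $\tau$, all profiles and all listed tiny batchings. It schedules each resulting batching by \cite{HaS} with accuracy $\delta$, and keeps the best schedule. This schedule ends by $(1+4\delta)(1+\delta)\le1+6\delta$. In the original units, its makespan is at most $C+6\delta T\le(1+\eps)C$.
\end{proof}

Unless $\mathrm{FPT}=\mathrm W[1]$, the exponent of such a scheme must depend on $m$ when $\eps<1/2$, by Theorem~\ref{th:hard}. It must also depend on $\eps$ when $m=1$, as one sees by taking $\eps<1/(6K)$ in Theorem~\ref{th:red}.

\section{Conclusion}

We have determined the approximability of the makespan on identical max-batch machines with interval compatibilities, when the capacity and the number of machines are part of the input and there are no release dates. Unless $\mathrm P=\mathrm{NP}$, the best ratio is $3/2$ without setups and $2$ with setups, and one algorithm attains both. For a fixed number of machines there is a PTAS, also with release dates.

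The exponents in our running times are very large, and a practical algorithm with ratio below $2$ for $s=0$ would be of interest. Our lower bound uses a capacity that grows with the instance, so it does not settle the threshold for constant $b$. We also leave open the thresholds for release dates on an arbitrary number of machines and for the sum-batch model of \cite{BB}.

\end{document}
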